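# Sliding Mode Control with the Optimal Robustness Margin under Known, Bounded, Arbitrarily Varying Measurement Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems in regular form with a bounded actuator fault and an uncertainty of size at most $\bar\delta\|x\|$. The actuated states are measured at once, and the others through a known, bounded delay that may vary arbitrarily. Measurements are noise-free. We give a sliding mode law that uses only measured signals and reaches an ideal sliding mode in a fixed time. With a suitable surface, this law is optimally robust: if any well-posed causal controller achieves uniform local asymptotic stability for the largest constant delay, then the sliding mode law achieves global exponential stability for the same $\bar\delta$ and every admissible delay. Both properties are equivalent to the feasibility of some member of an explicit family of linear matrix inequalities. Since these inequalities are large, we also give an explicit surface based on two Riccati equations. Its guaranteed margin is the limit, as $N\to\infty$, of the optimal margin for $N$ copies of the plant coupled by the uncertainty.

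## 1 Introduction

Process variables often reach a controller late, because of transport, analysis time or a communication network. In a network the age of the data also jumps whenever a packet arrives.

Prediction is the classical remedy [2]. Exact predictors for time-varying delays usually restrict the delay rate [3, 4]. Act-and-wait feedback [5] avoids this restriction for known delays, as noted recently in [6, Remark 7]; the uncertainty bounds in that paper are only sufficient. Necessary and sufficient conditions are known for the $H_\infty$ problem with constant measurement delay [7, 8] and with irregular sampling [9]. They concern energy gains, and give only sufficient conditions for memoryless uncertainty. Sliding mode control (SMC) with delays has been studied through cascade observers [10] and through linear matrix inequalities (LMIs) that ensure ultimate boundedness [11].

The closest work is that of Pinto, Oliveira and Hsu [1], who combine a predictor, a super-twisting observer and SMC. Their Theorem 1 asserts finite-time sliding when $|\dot\tau|\le\bar r<1$. It presupposes that the observer has converged, and its gain contains the norm of the unmeasured state. Their Corollary 1 asserts stability below a bound on $\bar\delta$. Section 5 shows that this bound is not sufficient, and we use neither statement.

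For the same plant, we prove the following.

1. Ideal sliding is reached in a fixed time with a measured gain, for every known bounded delay and every bounded measurable fault (Theorem 1).
2. An explicit predictor gives global exponential stability whenever $\bar\delta$ is below a Riccati threshold $\delta_R$ (Theorem 2).
3. For each plant, SMC tolerates every $\bar\delta$ for which some well-posed causal controller achieves uniform local asymptotic stability. These values are characterized by LMIs, and variation of the delay does not reduce them (Theorem 3, the main result).
4. No criterion that is preserved under replication of the plant can exceed $\delta_R$ (Proposition 1).

Several ingredients are borrowed. The Riccati equations and the worst-case predictor come from $H_\infty$ theory [7, 8]. Norm observers are standard in output-feedback SMC [10], and superlinear reaching laws in fixed-time control [12]. Theorem 3 uses scenario trees [13], waiting phases [5] and a guiding trajectory in the spirit of [14]. Replication and time shifts were used to prove exactness of stability tests in [15, 16].

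## 2 Problem Statement

Consider

$$
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1(u+d)+D_1\delta(x,t),\\
\dot x_2&=A_{21}x_1+A_{22}x_2+D_2\delta(x,t),\qquad y(t)=x_2(t-\tau(t)),
\end{aligned}\tag{1}
$$

with $x_1,u\in\mathbb R^m$, $x_2\in\mathbb R^p$ and known matrices. We assume:

- **(A.1)** $x_1(t)$, $y(t)$ and $\tau(t)$ are available exactly at time $t$.
- **(A.2)** $d$ is measurable and $\|d(t)\|\le\alpha$, with $\alpha>0$ known.
- **(A.3)** $0\le\tau(t)\le h$, with $h>0$ known. No regularity of $\tau$ is required.
- **(A.4)** $(A_{22},A_{21})$ is stabilizable.
- **(A.5)** $B_1$ is invertible.
- **(A.6)** $\delta$ is continuous in $x$, measurable in $t$, and $\|\delta(x,t)\|\le\bar\delta\|x\|$, with $\bar\delta>0$ known.

A bound on $\tau$ is implicit in the Razumikhin argument of [1], and (A.5) is the condition there that $SB$ be nonsingular. The initial function is any continuous function on $[-h,0]$. Norms are Euclidean or spectral. The letter $C$ denotes constants independent of the initial function and of $\tau,d,\delta$. Put

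$$
G=A_{21},\quad E=D_2,\quad a=\|[A_{21}\ A_{22}]\|+\bar\delta\|D_2\|,\quad b=\|A_{12}\|+\bar\delta\|D_1\|.
$$

A *causal controller* is any rule that produces a locally integrable $u$ from the past of $x_1$ and $y$. It may be nonlinear, dynamic, time-varying or discontinuous. We require only that it be well posed in the loop

$$\dot x_1=A_{11}x_1+B_1u,\tag{2}$$

with $y$ an external continuous signal. This means that solutions exist, and that each can be continued, for any continuous continuation of $y$, forever or until $x_1$ becomes unbounded. Uniqueness is not required.

Such a controller is *locally stabilizing* if there are $\varepsilon_0>0$ and $\gamma\in\mathcal{KL}$ such that

$$\|x(t)\|\le\gamma(m_0,t)\quad\text{whenever}\quad m_0:=\max_{[-h,0]}\|x\|\le\varepsilon_0 .\tag{3}$$

This must hold for $\tau\equiv h$, all admissible $d,\delta$, and every solution on any interval where it is defined. Let $\delta_{\rm opt}$ be the supremum of the $\bar\delta$ for which such a controller exists. Our aim is to reach this margin by SMC, globally and for all delays in (A.3).

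The loop (2) matters because the fault

$$d=-B_1^{-1}(A_{12}x_2+D_1\delta)\tag{4}$$

reduces the first equation of (1) to (2). Fix $r_0>0$ with $\|B_1^{-1}\|br_0\le\alpha$. Then (4) is admissible as long as $\|x\|\le r_0$.

## 3 Predictor and Norm Observer

### 3.1 Time Stamps and Norm Observer

The controller reads $y$ only at the times $t_k=h+k\sigma$, $k\ge0$, where $\sigma>0$ is a design parameter. It keeps the freshest reading, whose stamp is

$$\theta_k=\max_{0\le j\le k}\,(t_j-\tau(t_j)),\qquad \theta_{-1}:=\theta_0 .$$

The stamps are nondecreasing, $0\le t_k-h\le\theta_k\le t_k$, and $x_2(\theta_k)$ is known at time $t_k$. Set $\nu=0$ on $[0,h)$ and

$$\nu(t)=e^{a(t-\theta_k)}\|x_2(\theta_k)\|+a\int_{\theta_k}^te^{a(t-r)}\|x_1(r)\|\,dr,\qquad t\in[t_k,t_{k+1}).\tag{5}$$

Since $\|\dot x_2\|\le a(\|x_1\|+\|x_2\|)$, Gronwall's inequality gives $\|x_2(t)\|\le\nu(t)$ for $t\ge h$.

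### 3.2 Predictor for Measurement Delays

Define

$$
\delta_R^2=\inf_{\psi\in H^1(0,\infty;\mathbb R^p)}
\frac{\int_0^\infty\|\dot\psi+A_{22}^T\psi\|^2dt+\int_h^\infty\|G^T\psi\|^2dt}{\int_0^\infty\|E^T\psi\|^2dt},\tag{6}
$$

where a zero denominator gives $+\infty$. For $\beta>0$ and $\lambda\ge0$, let

$$F=A_{22}+\lambda I,\qquad \mathcal R(X)=FX+XF^T+X^2+\beta^2EE^T .$$

We look for symmetric $R$ and $\Sigma(r)$ such that

$$\mathcal R(R)=GG^T,\qquad \dot\Sigma=\mathcal R(\Sigma),\quad\Sigma(0)=0,\qquad \Sigma(r)\prec R\ \text{ on }[0,h].\tag{7}$$

**Lemma 1.** *Under (A.4), $\delta_R>0$. If $\beta<\delta_R$, then (7) is solvable for all small $\lambda\ge0$. If (7) is solvable with $\lambda=0$, then $\beta\le\delta_R$.*

*Proof.* Write $\phi=\dot\psi+F^T\psi$ and

$$\mathcal Q_r(\psi)=\int_0^\infty\big(\|\phi\|^2-\beta^2\|E^T\psi\|^2\big)dt+\int_r^\infty\|G^T\psi\|^2dt .$$

First take $\lambda=0$, and choose $K_0$ with $A_c=A_{22}+GK_0$ Hurwitz. Then

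$$\psi(t)=-\int_t^\infty e^{A_c^T(r-t)}(\phi+K_0^TG^T\psi)(r)\,dr .$$

Hence the numerator in (6) controls $\|\psi(h)\|^2$ and $\int_h^\infty\|\psi\|^2$. Integrating $\dot\psi=-A_{22}^T\psi+\phi$ backward from $h$ shows that it controls $\|\psi\|_{H^1}^2$. Thus $\delta_R>0$. If $\beta<\delta_R$, there is $c>0$ with

$$\mathcal Q_r(\psi)\ge\mathcal Q_h(\psi)\ge c\|\psi\|_{H^1}^2\ge c\sup_t\|\psi(t)\|^2,\qquad0\le r\le h.\tag{8}$$

This persists for small $\lambda>0$, which changes the forms by $O(\lambda)\|\psi\|_{H^1}^2$.

By (8), $\mathcal Q_0$ has a unique minimizer subject to $\psi(0)=\xi$. The minimizer is linear in $\xi$, so the minimum is $\xi^TR\xi$ for a symmetric $R$. The Bellman equation of this linear-quadratic problem is

$$\min_\phi\big\{2\xi^TR(\phi-F^T\xi)+\|\phi\|^2+\|G^T\xi\|^2-\beta^2\|E^T\xi\|^2\big\}=0,$$

which says that $\mathcal R(R)=GG^T$. Wherever $\Sigma$ exists,

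$$\tfrac d{dt}\psi^T\Sigma\psi=\|\phi+\Sigma\psi\|^2-\|\phi\|^2+\beta^2\|E^T\psi\|^2 .\tag{9}$$

Let $r\le h$ lie in its interval of existence. Take $\psi(r)=\xi$, with $\phi=-\Sigma\psi$ on $[0,r]$ and the shifted minimizer afterwards. Then (8) and (9) give

$$\xi^T(R-\Sigma(r))\xi=\mathcal Q_r(\psi)\ge c\|\xi\|^2 .$$

Also $\Sigma\succeq0$, by variation of constants. So $\Sigma$ cannot escape on $[0,h]$, and (7) holds.

Conversely, assume (7) with $\lambda=0$. Identity (9) and its analogue for $R$ give

$$\mathcal Q_h(\psi)=\int_0^h\|\phi+\Sigma\psi\|^2+\int_h^\infty\|\phi+R\psi\|^2+\psi(h)^T(R-\Sigma(h))\psi(h)\ge0 .$$

Hence $\beta\le\delta_R$. $\square$

If (7) holds, then by continuity every small $\sigma>0$ satisfies

$$R-\Sigma(r)\succ\tfrac\sigma4GG^T,\qquad 0\le r\le h+2\sigma.\tag{10}$$

Write $\Sigma_k(t)=\Sigma(t-\theta_k)$ and $M_k=R-\Sigma_k$. The predictor started from the $k$-th reading is, on $[\theta_k,t_{k+2}]$,

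$$\dot\chi_k=(A_{22}+\Sigma_k)\chi_k+Gx_1,\qquad\chi_k(\theta_k)=x_2(\theta_k),\qquad q_k=M_k^{-1}\chi_k .\tag{11}$$

Its value at $t_k$ is computed from the stored values of $x_1$. Setting $\Sigma=0$ recovers the open-loop predictor of [1].

### 3.3 Combination of Successive Predictions

Switching from one prediction to the next would make the sliding variable jump. We therefore set $v=0$ on $[0,h)$ and

$$v=-G^T\big[(1-\omega)q_{k-1}+\omega q_k\big],\qquad\omega=\frac{t-t_k}\sigma,\qquad t\in[t_k,t_{k+1}].\tag{12}$$

More generally, call $v$ a *reference* if it has the following properties.

- It vanishes on $[0,h)$ and is continuous on $[h,\infty)$.
- On each $[t_k,t_{k+1}]$ it is the output of a finite-dimensional linear filter driven by $x_1$, with known Lipschitz coefficients and no feedthrough.
- The state of that filter at $t_k$ is determined by the measurements up to $t_k$.

The signal (12) is a reference. The almost-everywhere derivative $\dot v$ of a reference is available without differentiating any measurement.

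## 4 Sliding Mode Control

### 4.1 Control Law

Given a reference $v$ and $\eta>0$, define $s=x_1-v$ and

$$
u=B_1^{-1}\Big(\dot v-A_{11}x_1-\rho\frac s{\|s\|}\Big),\qquad
\rho=\alpha\|B_1\|+b(\|x_1\|+\nu)+\eta(1+\|s\|^2).\tag{13}
$$

Solutions are understood in Filippov's sense, with $s/\|s\|$ replaced by the closed unit ball at $s=0$.

### 4.2 Stability Analysis

**Theorem 1.** *Assume (A.1)–(A.6), with any $\bar\delta$ and any reference. Solutions of (1), (13) exist, and all of them extend to $[0,\infty)$. They satisfy $\|x\|\le C\|x(0)\|$ on $[0,h]$. The function $\|s\|$ is nonincreasing on $[h,\infty)$, and*

$$s(t)=0\qquad\text{for all }t\ge h+\frac\pi{2\eta}.$$

*Proof.* Between readings the closed loop is a finite-dimensional Filippov system, so solutions exist locally. They obey

$$\dot s=A_{12}x_2+D_1\delta+B_1d-\rho\,s/\|s\| .$$

Almost everywhere on $\{s\ne0\}$, therefore,

$$\tfrac d{dt}\|s\|\le b(\|x_2\|-\nu)-\eta(1+\|s\|^2),$$

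and this derivative vanishes almost everywhere on $\{s=0\}$.

On $[0,h)$ we have $s=x_1$, so $\frac d{dt}\|x_1\|\le b\|x_2\|$. Together with $\|\dot x_2\|\le a\|x\|$, this gives the first bound.

For $t\ge h$ we have $\|x_2\|\le\nu$. Thus $\|s\|$ is nonincreasing, and $\arctan\|s\|$ falls at rate at least $\eta$ until it vanishes.

Finally, substitute $x_1=s+v$ in the equations for $x_2$ and the filter state. Their right-hand sides grow at most linearly and $s$ is bounded, so there is no finite escape time. $\square$

**Theorem 2.** *Assume (A.1)–(A.6). Let $\beta>\bar\delta$, $\lambda>0$ and $\sigma>0$ satisfy (7) and (10); such values exist whenever $\bar\delta<\delta_R$. Then every solution of (1), (11)–(13) satisfies*

$$\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|,\qquad t\ge0.\tag{14}$$

*Proof.* The parameters exist by Lemma 1. Multiply $x,\delta,\chi_k,q_k,v,s$ by $e^{\lambda t}$ and keep their names. This replaces $A_{22}$ by $F$ in the equations for $x_2$ and $\chi_k$, and preserves $\|\delta\|\le\bar\delta\|x\|$. We must show that $\|x(t)\|\le C\|x(0)\|$. For symmetric $X,Y$ we will use

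$$\mathcal R(X+Y)-\mathcal R(X)=(F+X)Y+Y(F+X)^T+Y^2 .\tag{15}$$

*Step 1: one prediction.* Define

$$W_k(t)=\int_0^{\theta_k}\big(\|x\|^2-\beta^{-2}\|\delta\|^2\big)+\int_{\theta_k}^t\big(\|x_1\|^2+\|\chi_k\|^2\big)+\chi_k^TM_k^{-1}\chi_k .$$

By (15) with $X=\Sigma_k$ and $Y=M_k$, the last term has derivative $2q_k^TGx_1+\|G^Tq_k\|^2-\|\chi_k\|^2$. Hence

$$\dot W_k=\|x_1+G^Tq_k\|^2 .\tag{16}$$

*Step 2: a fresher reading lowers $W_k$.* We claim that, for $t\in[t_k,t_{k+1}]$,

$$W_{k-1}-W_k\ge(q_k-q_{k-1})^TM_{k-1}(q_k-q_{k-1}).\tag{17}$$

Fix $t$. Let $(\zeta,\Gamma,\iota)$ equal $(x_2,0,1)$ on $[\theta_{k-1},\theta_k)$ and $(\chi_k,\Sigma_k,0)$ on $[\theta_k,t]$. The functions $g=\zeta-\chi_{k-1}$ and $Y=\Sigma_{k-1}-\Gamma$ are absolutely continuous and vanish at $\theta_{k-1}$. They satisfy

$$\dot g=(F+\Gamma)g-Y\chi_{k-1}+\iota E\delta,\qquad
\dot Y=(F+\Gamma)Y+Y(F+\Gamma)^T+Y^2+\iota\beta^2EE^T .$$

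Solve backward the linear equation

$$\dot\xi=-(F+\Gamma)^T\xi-\chi_{k-1}-\tfrac12(g+Y\xi),\qquad\xi(t)=q_k(t),$$

and put $\Phi=2\xi^Tg-\xi^TY\xi$. Differentiation gives

$$
\begin{aligned}
\dot\Phi&=\|\chi_{k-1}\|^2-\|\zeta\|^2+\iota\big(2\xi^TE\delta-\beta^2\|E^T\xi\|^2\big)\\
&\le\|\chi_{k-1}\|^2-\|\zeta\|^2+\iota\beta^{-2}\|\delta\|^2 .
\end{aligned}
$$

The integral of the last line over $[\theta_{k-1},t]$ equals the integral terms of $W_{k-1}-W_k$. Therefore

$$W_{k-1}-W_k\ge\Phi(t)+q_{k-1}^TM_{k-1}q_{k-1}-q_k^TM_kq_k .$$

Substituting $g(t)=M_kq_k-M_{k-1}q_{k-1}$ and $Y(t)=M_k-M_{k-1}$ yields (17).

*Step 3: the combined prediction.* Set $W=(1-\omega)W_{k-1}+\omega W_k$ on $[t_k,t_{k+1}]$. This function is continuous on $[h,\infty)$. By (16), (17) and (10),

$$\dot W=\|s\|^2+\omega(1-\omega)\|G^T(q_k-q_{k-1})\|^2-\frac{W_{k-1}-W_k}\sigma\le\|s\|^2 .$$

Theorem 1 gives $W(h)\le C\|x(0)\|^2$ and $\|s\|\le C\|x(0)\|$, with $s=0$ after a fixed time. Consequently

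$$\Big(1-\frac{\bar\delta^2}{\beta^2}\Big)\int_0^{\theta_k}\|x\|^2\le W(t_{k+1})\le C\|x(0)\|^2 .$$

Since $\theta_k\to\infty$, both $x$ and $\dot x_2$ have $L_2$ norm at most $C\|x(0)\|$. It follows that $\|x_2(t)\|\le C\|x(0)\|$. Each $\chi_k$ runs for a time at most $h+2\sigma$ with the $L_2$ input $x_1$, so it obeys the same bound. So do $v$ and $x_1=s+v$. $\square$

No disturbance observer is needed in the loop, but the fault can still be estimated. By (1) and (14),

$$B_1^{-1}(\dot x_1-A_{11}x_1)-u=d+O(e^{-\lambda t}).$$

A moving average of the left side requires no differentiation. It recovers the same average of $d$ with an exponentially vanishing error.

### 4.3 The Optimal Margin

For a matrix $\Delta$ with $\|\Delta\|\le\bar\delta$, put $H(\Delta)=[A_{21}\ A_{22}]+D_2\Delta$, so that $\|H(\Delta)\|\le a$. For each integer $L\ge2$, fix a finite subset $\mathcal N_L$ of this ball that comes within $\bar\delta/L$ of each of its points. For an integer $J\ge2$, let

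$$K=JL,\qquad c_J=(2J+1)\,ah\,e^{aJh}.$$

**Problem $\mathcal P(J,L)$.** Find a scalar $\mu$ and, for each sequence $(\Delta_0,\dots,\Delta_{K-1})\in\mathcal N_L^K$, matrices $V_0,\dots,V_{K-1}\in\mathbb R^{m\times p}$ such that:

- $V_j=0$ for $j<L$, and $V_j$ depends only on the $\Delta_i$ with $i<j-L$;
- with $Z_0=I$, $X_j=\begin{bmatrix}V_j\\Z_j\end{bmatrix}$ and $Z_{j+1}=Z_j+\frac hLH(\Delta_j)X_j$, every sequence satisfies

$$\|X_j\|\le\mu\quad(0\le j<K),\qquad\|Z_K\|+\frac{c_J\mu}L\le\frac12 .\tag{18}$$

The $Z_j$ are affine in the unknowns, so (18) is a finite system of LMIs.

**Theorem 3.** *Under (A.1)–(A.6), the following are equivalent.*

*(a) Some causal controller is locally stabilizing for the constant delay $h$, in the sense of (3).*

*(b) $\mathcal P(J,L)$ is feasible for some $J,L$.*

*(c) For every $\eta>0$ there are $\sigma,\lambda>0$ and a reference such that the law (13) gives $s(t)=0$ for $t\ge h+\pi/(2\eta)$, and the global estimate (14), for all admissible $\tau,d,\delta$.*

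*Proof.* **(a)⇒(b).** Choose $\varepsilon>0$ so that $m_1=\varepsilon e^{ah}$ satisfies $m_1<\min(\varepsilon_0,r_0)$ and $\gamma(m_1,0)<r_0$. Choose $J\ge2$ with

$$\gamma\big(m_1,(J/2-1)h\big)\le\frac\varepsilon{4\sqrt p}.$$

For a given $L$, divide time into cells $I_j=[r_j',r_{j+1}')$, where $r_j'=-h+jh/(L+1)$. These cells are slightly shorter than the step $h/L$ of the problem. The difference will supply one extra step of delay.

For each sequence in $\mathcal N_L^K$ and each coordinate vector $e_i\in\mathbb R^p$, run the following experiment. Start from $x_2(-h)=\varepsilon e_i$, and let $\dot x_2=H(\Delta_j)x$ on $I_j$. Put $x_1=0$ on $[-h,0]$. For $t\ge0$, let $x_1$ solve (2) under the given controller, with $y(t)=x_2(t-h)$.

The delay spans exactly $L+1$ cells. So, by induction, $y$ up to the end of $I_j$ depends only on $\Delta_0,\dots,\Delta_{j-L-1}$. For each such prefix, select one continuation of (2) over $I_j$.

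On $[-h,0]$ we have $\|x\|\le m_1$. While $\|x\|\le r_0$, the experiment solves (1) with $\delta=\Delta_jx$ on $I_j$ and the admissible fault (4). By (3), $\|x\|$ never reaches $r_0$. Hence all the continuations exist, and $\|x(t)\|\le\gamma(m_1,t)$ for $t\ge0$.

Let the $i$-th column of $V_j$ be the mean of $x_1/\varepsilon$ over $I_j$. These matrices have the dependence required by $\mathcal P(J,L)$. Let the $i$-th column of $\hat Z_j$ be $x_2(r_j')/\varepsilon$. Since $r_K'\ge(J/2-1)h$, we have $\|\hat Z_K\|\le1/4$.

We know that $\|x\|\le r_0$, $\|\dot x_2\|\le ar_0$ and $h/L-h/(L+1)=O(L^{-2})$. Therefore

$$\hat Z_{j+1}=\hat Z_j+\frac hLH(\Delta_j)\begin{bmatrix}V_j\\\hat Z_j\end{bmatrix}+O(L^{-2}),$$

uniformly in $j$ and in the sequence. The discrete Gronwall inequality over $JL$ steps gives $Z_j-\hat Z_j=O(1/L)$. Thus $\|Z_K\|\le1/4+O(1/L)$, and $\mu$ can be chosen independently of $L$. So (18) holds for large $L$.

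**(b)⇒(c).** Take $\sigma=h/L$.

*The guiding trajectory.* Whenever $\theta_k>\theta_{k-1}$, the controller selects at time $t_k$ a measurable $\tilde\Delta$ on $[\theta_{k-1},\theta_k]$, with $\|\tilde\Delta\|\le\bar\delta$, such that

$$\dot z=H(\tilde\Delta(t))\begin{bmatrix}x_1\\z\end{bmatrix},\qquad z(\theta_{k-1})=x_2(\theta_{k-1}),\quad z(\theta_k)=x_2(\theta_k).\tag{19}$$

This problem involves only measured data. It has a solution, namely $z=x_2$ and $\tilde\Delta=\delta x^T/\|x\|^2$, taken as zero where $x=0$. Any solution may be selected. The pieces join into a continuous $z$ on $[\theta_0,\infty)$. At time $t_k$, both $z$ and $\tilde\Delta$ are known up to $\theta_k\ge t_k-L\sigma$.

*The reference.* Let $T_0$ be the first reading time not earlier than $h+\pi/(2\eta)$, and let $T_i=T_0+iJh$. Put $v=0$ before $T_0$. Each cycle $[T_i,T_{i+1}]$ consists of $K$ sampling cells. Let $\Delta_j\in\mathcal N_L$ be nearest to the mean of $\tilde\Delta$ over cell $j$ of the cycle. On that cell set

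$$v(t)=\varphi\Big(\frac{t-T_i}\sigma-j\Big)V_j\,z(T_i),\qquad\varphi(r)=\min\{1,Lr,L(1-r)\}.$$

For $j<L$ this is zero. For $j\ge L$, the vector $z(T_i)$ and the matrices $\Delta_0,\dots,\Delta_{j-L-1}$ are known when the cell begins. Also, $v$ vanishes at the ends of each cell. Thus $v$ is a reference, and Theorem 1 gives the sliding property. In particular $x_1=v$ for $t\ge T_0$.

*Contraction.* Fix a cycle and write $\bar z=z(T_i)$. Let $e(t)=\|z(t)-Z_j\bar z\|$ on cell $j$, with $j=K$ at $t=T_{i+1}$. Over a full cell, the increment of $z$ differs from $(Z_{j+1}-Z_j)\bar z$ by three terms:

- rounding the mean of $\tilde\Delta$ to $\Delta_j$ contributes at most $a\sigma\mu\|\bar z\|/L$;
- the factor $\varphi$, whose mean is $1-1/L$, contributes at most $a\sigma\mu\|\bar z\|/L$;
- replacing $z$ by $Z_j\bar z$ contributes at most $a\int e$ over the cell.

Over part of a cell, $z$ changes by at most $a\sigma\mu\|\bar z\|+a\int e$. Summing,

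$$e(t)\le\frac{(2J+1)ah\mu}L\|\bar z\|+a\int_{T_i}^te .$$

Gronwall's inequality gives $e\le c_J\mu\|\bar z\|/L$ throughout the cycle. By (18),

$$\|z(T_{i+1})\|\le\tfrac12\|z(T_i)\|,\qquad\|x_1\|+\|z\|\le C\|z(T_i)\|\ \text{ on }[T_i,T_{i+1}].$$

Up to time $T_0$, Theorem 1 and Gronwall's inequality bound $x$ and $z$ by $C\|x(0)\|$. Hence $x_1$ and $z$ decay with rate $\lambda=(\ln2)/(Jh)$. Since $x_2(\theta_k)=z(\theta_k)$, the bound (5) passes this decay to $x_2$. This proves (14).

For readings that make (19) unsolvable, set $v=0$ from then on. Such readings never arise from (1), but this convention defines the controller for every $y$.

**(c)⇒(a).** In the loop (2), the law (13) gives $\dot s=-\rho s/\|s\|$, so it is well posed. Estimate (14) implies (3). $\square$

**Corollary 1.** *The margin $\delta_{\rm opt}$ depends only on $A_{21},A_{22},D_2$ and $h$, and $\delta_{\rm opt}\ge\delta_R$. For every $\bar\delta<\delta_{\rm opt}$, a law of the form (13) achieves fixed-time sliding and global exponential stability for all delays in (A.3).*

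*Proof.* Problem $\mathcal P(J,L)$ involves only these data and $\bar\delta$. Property (a) is inherited by smaller $\bar\delta$. Now apply Theorems 2 and 3. $\square$

The last result shows in what sense the explicit design is itself optimal. Let $\delta_{\rm opt}^{(N)}$ be the margin of the plant obtained by replacing each matrix $M$ in (1) by $I_N\otimes M$. Assumptions (A.2) and (A.6) then apply to the stacked vectors.

**Proposition 1.** *For every $N$ we have $\delta_{\rm opt}^{(N)}\ge\delta_R$, and $\delta_{\rm opt}^{(N)}\to\delta_R$ as $N\to\infty$.*

*Proof.* The numerator and denominator in (6) are sums over the copies. So $\delta_R$ does not depend on $N$, and Corollary 1 gives the inequality.

Let $\bar\delta>\delta_R$. By density, there are $T>h$ and $\psi\in C^1[0,\infty)$, vanishing on $[T,\infty)$, such that

$$f(r)=\begin{bmatrix}\mathbf 1_{r\ge h}G^T\psi\\\dot\psi+A_{22}^T\psi\end{bmatrix},\qquad g=E^T\psi\qquad\text{satisfy}\qquad\int_0^T\|f\|^2<\bar\delta^2\int_0^T\|g\|^2 .$$

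For $j\in\mathbb Z$, let $\vartheta_j=jT/N$, and let the superscript $(j)$ denote copy $j\bmod N$. Call $j$ *active* at time $t$ if $0\le t-\vartheta_j<T$. Each copy has exactly one active index.

Given signs $\epsilon_j=\pm1$, stack the vectors $\epsilon_jf(t-\vartheta_j)$ over the active indices to form $\mathbf f(t)$, and form $\mathbf g(t)$ likewise. Then $\frac TN\|\mathbf f\|^2$ and $\frac TN\|\mathbf g\|^2$ are Riemann sums of the two integrals. For each large $N\ge T/h$ there is therefore $\kappa>0$ with

$$\bar\delta\|\mathbf g(t)\|-\|\mathbf f(t)\|\ge\kappa\qquad\text{for all }t\text{ and all signs}.$$

Take any causal controller, $\tau\equiv h$, and any initial function with $x(0)\ne0$. Use $\delta(x,t)=\bar\delta\|x\|\,\mathbf g(t)/\|\mathbf g(t)\|$ and the fault (4). Define

$$U_j(t)=\psi(t-\vartheta_j)^Tx_2^{(j)}(t)+\int_t^{\max(t,\vartheta_j+h)}\psi(r-\vartheta_j)^TGx_1^{(j)}(r)\,dr .$$

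In the loop (2), $x_1$ can be constructed up to time $t+h$ from $x_2$ up to time $t$. We may therefore proceed in steps of length $T/N$, choosing each $\epsilon_j$, $j>-N$, so that $\epsilon_jU_j\ge0$ at time $\max(\vartheta_j,0)$. If $x_1$ escapes in finite time, choose the remaining signs arbitrarily; then $\|x\|$ reaches $r_0$.

Otherwise let $U=\sum_{j\text{ active}}\epsilon_jU_j$. Since $U_j(\vartheta_j+T)=0$, the jumps of $U$ are nonnegative, and $U(0)\ge0$. Between jumps,

$$\dot U=\mathbf f^Tx+\mathbf g^T\delta\ge\kappa\|x\| .$$

Suppose $\|x\|<r_0$ for all time. Then $U$ is bounded, so $x\in L_1$. Since $|U(t)|\le C\big(\|x(t)\|+\int_t^{t+h}\|x\|\big)$, also $U\in L_1$. This is impossible, because $U$ is nondecreasing and positive for $t>0$.

Thus arbitrarily small initial functions lead to $\|x\|=r_0$, and the fault is admissible until then. This contradicts (3), so $\delta_{\rm opt}^{(N)}\le\bar\delta$ for all large $N$. $\square$

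Criteria built from spectral norms, Lyapunov equations or the usual Lyapunov–Krasovskii LMIs remain satisfied when all matrices are replaced by their products $I_N\otimes M$. By Proposition 1, no valid criterion of this kind can certify more than $\delta_R$ for the present problem.

## 5 Numerical Example

The uncertain example of [1], written in the form (1), has $A_{21}=-3$, $A_{22}=1$, $D_2=[0.4\ \ 0.4]$ and $h=0.5$. Put $\kappa=\beta\|D_2\|$. For $\lambda=0$ and $0<\kappa<3$, condition (7) becomes

$$h<\int_0^{\sqrt{10-\kappa^2}-1}\frac{dX}{X^2+2X+\kappa^2}.$$

The integral is about $0.5015$ at $\kappa=1.29$ and $0.4967$ at $\kappa=1.30$. Hence $2.28<\delta_R<2.30$. Theorem 2 covers $\bar\delta=2.28$ for every delay with values in $[0,0.5]$.

For comparison, consider the surfaces of [1]. They have the form $x_1=k\hat x_2$, where $k>1/3$ and $\hat x_2$ is the open-loop prediction. For $\tau\equiv h$ and $D_2\delta\equiv1$, the sliding motion has the constant solution

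$$\hat x_2=\frac{e^h}{3k-1},\qquad x_*=\begin{bmatrix}k\hat x_2\\\hat x_2+e^h-1\end{bmatrix}.$$

This solution is produced by a constant linear uncertainty $\delta=\Delta x$ with $\|\Delta\|=1/(\|D_2\|\|x_*\|)$. Every multiple of $x_*$ is then an equilibrium. Since $\|x_*\|^2>e^{2h}/9+(e^h-1)^2$, we get $\|\Delta\|<2.08$ for every $k$. So none of these surfaces tolerates $\bar\delta=2.08$, even with a constant delay.

For the value $k=5$ used in [1], the equilibria appear at $\|\Delta\|\approx1.83$. Corollary 1 of [1], with $\bar r=0.1$ and $\phi=1.1$, asserts asymptotic stability up to $2.43$. That corollary therefore fails as stated. Its proof bounds $\|x\|$ by a multiple of $\|\hat x_2\|$ and omits the prediction error.

## 6 Conclusions

For the plant (1) with exact measurements and a known bounded delay, SMC attains the largest robustness margin available to any well-posed causal controller. Requiring global exponential stability, fixed-time sliding and arbitrary variation of the delay does not reduce that margin.

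The optimal design is expensive. Its LMIs grow exponentially with $JL$, they approximate $\delta_{\rm opt}$ only from below, and the controller must solve (19) online. The Riccati design avoids these costs, but for an individual plant we have not bounded the gap $\delta_{\rm opt}-\delta_R$. That gap, measurement noise and unknown time stamps are left for further study.
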